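# Density Estimation at Fixed Noise Level for Random Effects Models with Nonsmooth Drift driven by Weighted Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ independent copies of the equation $dX(t)=S(X(t)+\psi)\,dt+\varepsilon\,dB_{a,b}(t)$, $X(0)=0$, observed continuously on $[0,T]$. The noise is a weighted fractional Brownian motion with $0<b<1\wedge(1+a)$ and $a+b<1$, or a Brownian motion. Both $\varepsilon$ and $T$ are fixed, so no individual random effect $\psi$ can be recovered. Suppose that the known drift $S$ is dissipative and is the sum of a smooth function with bounded derivatives and one localized power singularity of order $r\ge1$ (a kink when $r=1$). We prove that the minimax mean integrated squared risk for the density of $\psi$ is of exact order $n^{-2\delta/(2\delta+2\beta+1)}$, where $\beta=r+1/(1+b)$. The risk is taken over sufficiently large Nikol'ski balls of bounded densities of smoothness $\delta$ supported in a given compact interval. A linear estimator attains this rate. When the singularity is absent, no estimator attains any polynomial rate.

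**Keywords** Weighted fractional Brownian motion, Random effect, Threshold drift, Inverse problem, Minimax rate

**AMS 2010 subject classifications** 62G07, 62M09, 60G22

## 1. Introduction

Fractional Brownian motion (fBm) uses one index for both the roughness of a noise and its scaling. The weighted fractional Brownian motion (wfBm) $B_{a,b}$ of Bojdecki, Gorostiza and Talarczyk [1] separates the two. Away from the origin it has the roughness of an fBm of index $(1+b)/2$, while its self-similarity index is $(1+a+b)/2$.

Stochastic differential equations with random effects describe populations whose subjects share a dynamic but differ in an unobserved parameter. We refer to [2] for likelihood theory and to [3] for a survey. Nonparametric estimators of the density $f$ of the effects usually begin by estimating each effect from its own path [4, 5, 6, 7], which requires a long horizon or a small noise. For an additive effect and Brownian noise, a fixed horizon can be handled by Gaussian deconvolution [4, 8]. The rates are then logarithmic for densities of finite smoothness [9].

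Ennaji, El Maroufy and El Omari [10] recently treated nonlinear dissipative drifts and wfBm noise. As a special case [10, Subsection 3.4] they single out the location model
$$dX(t)=S(X(t)+\psi)\,dt+\varepsilon\,dB_{a,b}(t),\qquad X(0)=0. \tag{1}$$
Their risk bound for a density of smoothness $\delta$ is $\mathcal O(\varepsilon^{2\delta/(3+2\delta)})$. It does not tend to zero at a fixed noise level, however many subjects are observed.

We ask whether $f$ can be estimated at a polynomial rate in (1) when only the number $n$ of subjects grows. The answer depends on the regularity of $S$, and irregularity helps. Under hypotheses $\mathbf H_1$–$\mathbf H_4$ below, which include $a+b<1$, one singularity of order $r\geq1$ gives the minimax rate
$$n^{-2\delta/(2\delta+2\beta+1)},\qquad \beta=r+\frac1{1+b},$$
for bounded densities supported in a given compact interval. This holds for every $\varepsilon>0$ and $T>0$. The exponent does not depend on the weight $a$, and it improves as the memory parameter $b$ increases. For a smooth drift with bounded derivatives, all polynomial rates are impossible. To our knowledge, the sharp rate is new even for Brownian noise.

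Two earlier phenomena are related. A nonsmooth error density makes ordinary deconvolution mildly ill-posed [9]. A cusp or a jump in a drift can be located unusually fast from one long path [11, 12]. Here, however, the noise is Gaussian, the conditional laws of a subject are mutually equivalent, and the mixture is not a convolution.

Our main step is a stability inequality (Theorem 1). On a short time interval, a Hermite polynomial of high degree in the innovation of the noise hardly reacts to the smooth part of the drift. It does react to the singular part, which acts as a band-pass filter on $f$ near the point $-X(t)$. The supporting tools are classical: the Lamperti transform and spectral factorization, Girsanov's theorem as used for fBm in [13], a compactness–uniqueness argument, and the effective dimension bound for regularized least squares [14].

Section 2 gives the facts we need about the wfBm. Section 3 states the results, Section 4 applies them to three drifts, and Section 5 discusses their scope. The proofs are in the Appendix.

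We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L^2$, $\mathbb H^m$ for the $\mathbb L^2$-Sobolev spaces, and $\mathsf F$ for the unitary Fourier transform. Functions in $\mathbb L^2$ of an interval are extended by zero. We set $y_+=\max(y,0)$, and $|g|_\gamma$ is the $\gamma$-Hölder norm on $[0,T]$, including the supremum norm. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds.

## 2. Weighted fractional Brownian motion

The wfBm is the centered Gaussian process with covariance
$$R_{a,b}(s,t)=\int_0^{s\wedge t}v^a\big((t-v)^b+(s-v)^b\big)\,dv .$$
Fix $\varepsilon,T>0$ and put $B=\varepsilon B_{a,b}$, $H=(1+b)/2$ and $\alpha=(1+a+b)/2$. We always assume the following.

- $\mathbf H_1$ **(Noise).** Either $0<b<1\wedge(1+a)$ and $a+b<1$, or $a=b=0$.

This covers, up to a constant factor, every fBm with $H\in[1/2,1)$. Since $b<\alpha\wedge H$, we can fix $\gamma\in(b,\alpha\wedge H)$. The identity
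$$\mathbb E|B(t)-B(s)|^2=2\varepsilon^2\int_s^tv^a(t-v)^b\,dv,\qquad s\le t,$$
gives three properties.

(i) The norm $|B|_\gamma$ has moments of all orders.

(ii) $\mathbb E|B(t)-B(te^{-z})|^2\le Cz^{2H}$ for $t\le T$ and $0\le z\le1$.

(iii) $\mathbb E|B(t)-B(s)|^2\le C|t-s|^{2H}$ for $s,t\in[T/2,T]$.

For a function $g$ on $[0,T]$ define
$$[g]^2=\int_0^T\Big(g(t)^2+b\int_0^1\frac{|g(t)-g(te^{-z})|^2}{z^{1+b}}\,dz\Big)t^{-a-b}\,dt,$$
where the inner integral is omitted if $b=0$. Under $\mathbf H_1$ we have $[g]\le C|g|_\gamma$.

**Lemma 1**
There are a Brownian motion $W$, with the same filtration as $B$, and a deterministic kernel $K$ such that $B(t)=\int_0^tK(t,v)\,dW(v)$. There is also a linear map $\mathcal Q$ such that, whenever $[g]<\infty$,
$$\int_0^tg(v)\,dv=\int_0^tK(t,v)\,\mathcal Qg(v)\,dv,\qquad \|\mathcal Qg\|_{\mathbb L^2(0,T)}\le C[g]. \tag{2}$$
This map is causal: $\mathcal Qg$ on $[0,t]$ depends only on $g$ on $[0,t]$. For $T/2\le s<t\le T$,
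$$\|\mathcal Qg\|_{\mathbb L^2(s,t)}\le C(t-s)^{\gamma/4}|g|_\gamma,\qquad \int_s^tK(t,v)^2\,dv\ge c(t-s)^{2H}. \tag{3}$$

## 3. Main results

We observe independent copies $X^1,\dots,X^n$ of (1) on $[0,T]$. The effect $\psi$ is independent of the noise, and its density $f$ vanishes outside a given compact interval $I$. The quantities $S,a,b,\varepsilon$ are known. Constants may depend on them and on $T$ and $I$.

Fix a smooth function $\chi$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. We use the following hypotheses on the drift.

- $\mathbf H_2$ **(Form of the drift).** $S=S_1+\chi\Theta$, where $S_1\in C^\infty(\mathbb R)$ has bounded derivatives of every order $j\ge1$, and $\Theta(y)=c_+y_+^r+c_-(-y)_+^r$ for some real numbers $c_+,c_-$ and $r\ge1$.
- $\mathbf H_3$ **(Dissipativity).** For some $M>0$, $(y-y')(S(y)-S(y'))\le-M(y-y')^2$ for all $y,y'$.
- $\mathbf H_4$ **(Singularity).** $\Theta$ is not a polynomial.

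Under $\mathbf H_2$ the drift is Lipschitz, so (1) has a unique solution. Throughout, $\beta=r+1/(2H)=r+1/(1+b)$.

### 3.1. The information carried by one subject

Let $X$ be the canonical process on $C[0,T]$, with filtration $(\mathcal F_t)$. Let $\mu$ be the law of $B$, and let $P_u$ be the law of (1) given $\psi=u$. Under $\mu$, let $W$ be the Brownian motion associated with $X$ by Lemma 1. Set
$$Q_u=\mathcal Q\big(S(X+u)\big),\qquad \ell_u(t)=\int_0^tQ_u\,dW-\frac12\int_0^tQ_u^2\,dv,\qquad L_u(t)=e^{\ell_u(t)}.$$

**Lemma 2**
Assume $\mathbf H_1$ and $\mathbf H_2$. Then $P_u$ is equivalent to $\mu$, with density $L_u(t)$ on $\mathcal F_t$, and $W^u=W-\int_0^\cdot Q_u\,dv$ is an $(\mathcal F_t)$-Brownian motion under $P_u$. For each compact interval $J$, the process $t\mapsto\ell_\cdot(t)$ has a continuous version with values in $\mathbb H^1(J)$.

In particular, a path does not determine its random effect. We summarize a path by its posterior density under the uniform prior,
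$$\pi(u)=\frac{L_u(T)}{\int_IL_v(T)\,dv},\qquad u\in I.$$
Let $\bar P=\int_IP_u\,du$, a finite measure, and let $\bar E$ denote integration against it. Let $\Pi_N$ be the orthogonal projection of $\mathbb L^2(I)$ onto the piecewise polynomials of degree less than $m$ on $N$ equal cells.

**Lemma 3**
Assume $\mathbf H_1$ and $\mathbf H_2$, and fix an integer $m>\beta$. Then $\bar E\|\pi\|^2<\infty$ and
$$\bar E\|\pi-\Pi_N\pi\|^2\le CN^{1-2\beta},\qquad N\ge1. \tag{4}$$

For $w\in\mathbb L^2(I)$, the signed measure $\int_IP_u\,w(u)\,du$ has density $\langle\pi,w\rangle$ with respect to $\bar P$. Its size is measured by the known, nonnegative, trace-class operator $\mathcal A$ defined by
$$\mathcal Aw=\bar E\big[\langle\pi,w\rangle\,\pi\big],\qquad \|w\|_{\mathcal A}^2=\langle\mathcal Aw,w\rangle=\bar E\langle\pi,w\rangle^2 .$$

**Lemma 4**
Under $\mathbf H_1$–$\mathbf H_3$, the operator $\mathcal A$ is injective.

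A singularity makes this injectivity quantitative, with a loss of $\beta$ derivatives.

**Theorem 1**
Assume $\mathbf H_1$–$\mathbf H_4$. For all $w\in\mathbb L^2(I)$ and $h\in(0,1]$,
$$\|w\|^2\le C\Big(h^{-2\beta}\|w\|_{\mathcal A}^2+\int_{|\xi|>1/h}|\mathsf Fw(\xi)|^2\,d\xi\Big). \tag{5}$$

**Corollary 1**
Under $\mathbf H_1$–$\mathbf H_4$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal A$ satisfy $\lambda_k\asymp k^{-2\beta}$.

### 3.2. The estimator and its mean integrated squared risk

Let $\mathcal P_h$ be the self-adjoint operator on $\mathbb L^2(I)$ with quadratic form $\langle\mathcal P_hw,w\rangle=\int_{|\xi|>1/h}|\mathsf Fw|^2$. Let $\pi^i$ be the function $\pi$ computed from $X^i$. For a bandwidth $h\in(0,1]$ define
$$\widehat f_h=\frac1n\sum_{i=1}^n\big(\mathcal A+h^{2\beta}\mathcal P_h\big)^{-1}\pi^i. \tag{6}$$
The inverse exists and is bounded by Theorem 1.

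**Theorem 2**
Assume $\mathbf H_1$–$\mathbf H_4$. For every bounded density $f$ on $I$, every $n\ge1$ and every $h\in(0,1]$,
$$\mathbb E\|\widehat f_h-f\|^2\le C\Big(\int_{|\xi|>1/h}|\mathsf Ff(\xi)|^2\,d\xi+\frac{\|f\|_\infty}{n\,h^{2\beta+1}}\Big). \tag{7}$$

### 3.3. Minimax rates

Let $\delta>0$, and let $l$ be the largest integer strictly below $\delta$. Denote by $\mathcal C(\delta,R)$ the set of densities that vanish outside $I$, are bounded by $R$, and satisfy the Nikol'ski condition
$$\|f^{(l)}(\cdot+t)-f^{(l)}\|\le R|t|^{\delta-l},\qquad t\in\mathbb R.$$
Let
$$\mathcal R_n=\inf_{\widehat f}\ \sup_{f\in\mathcal C(\delta,R)}\mathbb E\|\widehat f-f\|^2,$$
where the infimum is over all estimators based on the $n$ paths.

**Theorem 3**
Assume $\mathbf H_1$, and let $R$ be large enough in terms of $\delta$ and $I$.

(a) Under $\mathbf H_2$–$\mathbf H_4$,
$$\mathcal R_n\asymp n^{-2\delta/(2\delta+2\beta+1)},$$
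and (6) attains this rate with $h=n^{-1/(2\delta+2\beta+1)}$.

(b) If $S\in C^\infty(\mathbb R)$ has bounded derivatives of every order $j\ge1$, then $n^{\epsilon}\mathcal R_n\to\infty$ for every $\epsilon>0$.

**Remark 1**
Some upper restriction on $a+b$ is necessary. If $a+b>1$, self-similarity gives $X(t)/t\to S(\psi)$ in probability as $t\to0$. Under $\mathbf H_3$ the effects are then functions of the observations, and the lower bounds fail.

## 4. Special cases

**The Langevin drift.** The function $S(y)=-d_1y+d_2$, with $d_1>0$, is the first example of [10]. By Theorem 3(b), it allows no polynomial rate at fixed $\varepsilon$ and $T$.

**Two speeds of mean reversion.** Let $S(y)=-d_1y_++d_2(-y)_+$, with $d_1,d_2>0$ and $d_1\ne d_2$. This is a threshold Ornstein–Uhlenbeck drift (see [12, 15]), and each subject has its own threshold $-\psi$. Here $r=1$, so
$$\mathcal R_n\asymp n^{-2\delta/(2\delta+3+2/(1+b))}.$$
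For Brownian noise the rate is $n^{-2\delta/(2\delta+5)}$, as in deconvolution with Laplace errors. Any difference between the two slopes, however small, makes the rate polynomial.

**A continuously differentiable drift.** Let $S(y)=-y+c\,\chi(y)y_+^r$, with $r>1$ and $c\neq0$ small. Its derivative is continuous, bounded, and bounded above by a negative constant, as required in [10, Subsection 3.4]. Theorem 3(a) applies, so every exponent $\beta>1+1/(1+b)$ occurs within that class.

## 5. Conclusion

In the location model (1), under $\mathbf H_1$–$\mathbf H_4$, polynomial rates require neither small noise nor a long horizon. The degree of ill-posedness is exactly $r+1/(1+b)$. The first term comes from the drift and the second from the local roughness of the noise.

The constants are not explicit, because the low frequencies are treated by compactness, and we claim no uniformity in $\varepsilon$ or $T$. We have not treated data-driven bandwidths, discrete observations, singularities with $r<1$, or the range $b<0$. Drifts with unbounded derivative, such as the cubic example of [10], are also outside our hypotheses.

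## Appendix

**Proof of Lemma 1.**
Put $\mathsf e_t(x)=e^{\alpha x}\mathbb 1_{\{x\le\log t\}}$ and $c_0=(1+a-b)/2>0$. For $b>0$, the covariance $R_{a,b}$ is the double integral of $b(s\wedge t)^a|t-s|^{b-1}$. In logarithmic time this reads
$$\mathrm{Cov}(B(s),B(t))=\iint\mathsf e_s(x)\mathsf e_t(y)k(x-y)\,dx\,dy,\qquad k(z)=\varepsilon^2b\,e^{-c_0|z|}(1-e^{-|z|})^{b-1}.$$
The binomial series shows that convolution with $k$ has the symbol
$$\mathsf k(\xi)=\sum_{j\ge0}b_j\frac{c_0+j}{(c_0+j)^2+\xi^2},\qquad b_j\asymp(1+j)^{-b}.$$
Hence $\mathsf k(\xi)\asymp(1+|\xi|)^{-b}$. For $a=b=0$ the symbol is the constant $2\varepsilon^2$.

Take the outer function in the lower half-plane with modulus $\mathsf k(\xi)^{1/2}(1+\xi^2)^{b/4}$ (see [16]). It is bounded and has a bounded reciprocal. Multiplying it by $(1+i\xi)^{-b/2}$ gives the symbol of a real operator $\mathcal K$ with the following properties:

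- $\mathcal K\mathcal K^*$ has symbol $\mathsf k$;
- $\mathcal K:\mathbb H^\nu(\mathbb R)\to\mathbb H^{\nu+b/2}(\mathbb R)$ is an isomorphism for each $\nu$;
- $\mathcal K$ and $\mathcal K^{-1}$ are causal, by the Paley–Wiener theorem.

Let $\mathsf UF(v)=v^{-1/2}F(\log v)$, a unitary map onto $\mathbb L^2(0,\infty)$, and set $K(t,\cdot)=\mathsf U\mathcal K^*\mathsf e_t$. This function is supported in $[0,t]$, and $K(t,\cdot)\mapsto B(t)$ extends to a linear isometry.

The functions $K(s,\cdot)$, $s\le t$, span a dense subspace of $\mathbb L^2(0,t)$. Indeed, if $\mathsf UF$ is orthogonal to them, then $\mathcal KF$ vanishes on $(-\infty,\log t]$, and so does $F$. We can therefore define $W(t)$ as the image of $\mathbb 1_{[0,t]}$. This gives the representation of $B$ and the equality of the filtrations.

Let $\mathsf Lg(x)=e^{(1-\alpha)x}g(e^x)$ for $x\le\log T$, extended to $\mathbb R$ by reflection, and set $\mathcal Q=\mathsf U\mathcal K^{-1}\mathsf L$. The difference characterization of Sobolev norms gives $\|\mathsf Lg\|_{\mathbb H^{b/2}}\le C[g]$. Since $\int_0^tg=\langle\mathsf e_t,\mathsf Lg\rangle$, we obtain (2).

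As $\alpha<1$ and $b/2+\gamma/4<\gamma$, we also have $\|\mathcal K^{-1}\mathsf Lg\|_{\mathbb H^{\gamma/4}}\le C|g|_\gamma$. Sobolev embedding and Hölder's inequality give the first part of (3).

For the second part, apply (2) to the tent function $g$ of height one on $[s,t]$. We have $[g]^2\le C(t-s)^{1-b}$ and $\mathcal Qg=0$ on $[0,s]$. Thus
$$\frac{t-s}2\le C(t-s)^{(1-b)/2}\Big(\int_s^tK(t,v)^2\,dv\Big)^{1/2}. \qquad\square$$

From now on, for $0<h\le1$, we write
$$\Theta_h(y)=\chi(y/h)\Theta(y)=h^r\Theta_1(y/h),\qquad S_h=S-\Theta_h,\qquad Q^h_u=\mathcal Q\big(S_h(X+u)\big).$$
The function $S_h$ is smooth, and $\|S_h^{(j)}\|_\infty\le C_jh^{1-j}$ for $j\ge1$.

**Proof of Lemma 2.**
By (2), $Q_u$ is adapted and square integrable in time on every $\gamma$-Hölder path. Let $T_k$ be the first time at which $\int_0^tQ_u^2=k$. By Girsanov's theorem and (2), under $L_u(T_k\wedge T)\mu$ the process $X$ solves (1) with $\psi=u$ up to time $T_k$.

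By pathwise uniqueness, this measure gives the event $\{T_k\le T\}$ the probability $P_u(T_k\le T)$, which tends to zero. Hence $E_\mu L_u(T)=1$. Girsanov's theorem on $[0,T]$ now gives the first assertions.

Each of $F=S'$ and $F=S_h'$ is the sum of a bounded Lipschitz function and a bounded function of bounded variation, uniformly in $h$. Therefore
$$\int_J|F(x+u)-F(x'+u)|^2\,du\le C|x-x'|.$$
Let $|||\cdot|||_j$ be the norm of $\mathbb H^j(J;\mathbb L^2(0,T))$. Since $\gamma>b$, inequality (2) gives
$$|||Q|||_1+|||Q^h|||_1\le C(1+|X|_\gamma). \tag{8}$$
Thus $\int Q\,dW$ is a continuous local martingale in $\mathbb H^1(J)$. This space is an algebra, so $\int Q^2\,dv$ is also continuous in it. $\square$

**Proof of Lemma 3.**
Take $J=I$ and $h=1/N$. Write $Y\lesssim A$ if each moment of $Y/A$ under $P_{u_0}$ is bounded uniformly in $h$ and $u_0\in I$. By (i), (ii) and Gronwall's lemma, $|X|_\gamma\lesssim1$ and $|X(t)-X(te^{-z})|\lesssim z^H$, uniformly in $t$ and $z$.

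If $\|F\|\le A$ and $\|F'\|\le A/h$, then
$$\int_{\mathbb R}|F(x+u)-F(x'+u)|^2\,du\le4A^2\min\big(1,|x-x'|^2/h^2\big).$$
Minkowski's inequality therefore gives
$$\int_{\mathbb R}[F(X+u)]^2\,du\lesssim A^2\Big(1+b\int_0^1\min\big(1,z^{2H}h^{-2}\big)\frac{dz}{z^{1+b}}\Big)\le CA^2h^{-b/H}.$$
Apply this to $F=\Theta_h$ with $A=Ch^{r+1/2}$, and to $F=(\Theta_1-\Theta_h)^{(m)}$ with $A=Ch^{r+1/2-m}$. The function $S_1^{(m)}$ is bounded and Lipschitz, and $r+\frac12-\frac b{2H}=\beta-\frac12$. Together with (8), this yields
$$|||Q-Q^h|||_0\lesssim h^{\beta-1/2},\qquad |||Q^h|||_m\lesssim h^{\beta-1/2-m}.$$

We use the Moser inequalities [17, Chapter 13, §3]. For any smooth $\Psi$ that is bounded together with all its derivatives,
$$\|F^2\|_{\mathbb H^m}\le C\|F\|_\infty\|F\|_{\mathbb H^m},\qquad \|\Psi(F)\|_{\mathbb H^m}\le C(1+\|F\|_\infty)^m(1+\|F\|_{\mathbb H^m}).$$

Let $\ell=\ell_\cdot(T)$, and define $\ell^h$ in the same way with $Q^h$ in place of $Q$. Write $dW=dW^{u_0}+Q_{u_0}\,dt$. The Burkholder–Davis–Gundy inequality in Hilbert space, the first Moser inequality at each time, and (8) give
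$$\|\ell\|_{\mathbb H^1}+\|\ell^h\|_{\mathbb H^1}\lesssim1,\qquad \|\ell-\ell^h\|\lesssim h^{\beta-1/2},\qquad \|\ell^h\|_{\mathbb H^m}\lesssim h^{\beta-1/2-m}.$$

Since $\pi'=\ell'\pi$ and $\int\pi=1$, we have $\|\pi\|_\infty\le|I|^{-1}+\|\ell'\|\,\|\pi\|_\infty^{1/2}$. Hence $\|\pi\|_\infty\lesssim1$.

Choose $\Psi$ equal to the exponential on $(-\infty,0]$, so that $\pi=\|\pi\|_\infty\Psi(\ell-\max\ell)$. Put $\pi_h=\|\pi\|_\infty\Psi(\ell^h-\max\ell)$. By the second Moser inequality,
$$\|\pi-\Pi_N\pi\|\le\|\pi-\pi_h\|+Ch^m\|\pi_h\|_{\mathbb H^m}\lesssim h^{\beta-1/2}.$$
Integrating the second moment over $u_0\in I$ proves (4). $\square$

**Proof of Lemma 4.**
Suppose that $\mathcal Aw=0$. Then $\int_IP_u\,w(u)\,du=0$.

For a step function $g$ supported in $[0,s]$, put $\Gamma g(t)=\mathrm{Cov}(B(t),\int g\,dB)$. By the Cameron–Martin formula,
$$E_u\exp\Big(\int g\,dX-\tfrac12\mathrm{Var}\int g\,dB\Big)=\mathbb E\exp\int g(t)S(Y^g(t))\,dt,$$
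where $Y^g=u+\int_0^\cdot S(Y^g)\,dt+B+\Gamma g$. Gronwall's lemma gives, for $u\in I$,
$$\sup_{[0,s]}|Y^g-u-\Gamma g|\le C\Big(s+\int_0^s|\Gamma g|+\sup_{[0,s]}|B|\Big).$$

Consider a sequence of such $g$ along which $s\to0$, $\int|g|$ stays bounded, $\int_0^s|\Gamma g|\to0$, and
$$\int g(t)S(u+\Gamma g(t))\,dt\to\Sigma(u)\quad\text{uniformly on }I.$$
Since $S$ is Lipschitz and $\sup|B|$ has exponential moments, we obtain $\int_Ie^{\Sigma}w=0$. Fix $\lambda\in\mathbb R$ and distinguish three cases.

*Case $a+b>0$.* Take $g=\lambda s^{-1}\mathbb 1_{[0,s]}$. Then $|\Gamma g|\le Cs^{a+b}$ on $[0,s]$, so $\Sigma=\lambda S$.

*Case $a+b\le0<b$.* Here $a<0$, and $\Gamma$ has the kernel
$$\Gamma(t,v)=\varepsilon^2b\int_0^t(t'\wedge v)^a|t'-v|^{b-1}\,dt'.$$
It is increasing in $t$ and jointly continuous for $v>0$. By approximation, we may therefore use point masses in $(0,s]$ in place of step functions.

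Let $g$ have mass $\lambda$ at $s$ and mass $-\lambda'$ at a point $v<s$, where $\lambda'=\lambda\Gamma(s,s)/\Gamma(s,v)$. Then $\Gamma g(s)=0$, and $|\Gamma g|\le2|\lambda|\Gamma(s,s)\le Cs^{a+b}$ on $[0,s]$. In particular $\int_0^s|\Gamma g|\le Cs^{2\alpha}\to0$.

Moreover, $\Gamma(s,v)\ge\varepsilon^2v^a(s-v)^b\to\infty$ as $v\to0$. We can thus choose $v=v(s)$ so that $|\lambda'|(1+s^{a+b})\to0$. Again $\Sigma=\lambda S$.

In these two cases $\int_Ie^{\lambda S}w=0$ for all $\lambda$. As $S$ is continuous and injective, the Stone–Weierstrass theorem gives $w=0$.

*Case $a=b=0$.* For $g=\lambda s^{-1}\mathbb 1_{[0,s]}$ we have $\Gamma g(t)=2\varepsilon^2\lambda t/s$ on $[0,s]$. Hence $\Sigma(u)=V(u+2\varepsilon^2\lambda)-V(u)$, where $V'=S/(2\varepsilon^2)$. It follows that
$$\int_Ie^{V(u+x)}e^{-V(u)}w(u)\,du=0\qquad\text{for all }x.$$
By $\mathbf H_3$, the positive function $e^V$ is integrable, so its Fourier transform does not vanish near zero. The Fourier transform of $e^{-V}w$ therefore vanishes near zero. It is entire, so $w=0$. $\square$

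**A local expansion.**
The proof of Theorem 1 needs one more lemma. Set $\kappa=\min(\gamma/4,\,1/H-1)$ and $\eta=\kappa/(2r+2)$, and fix an even integer $m$ with $\eta m\ge r+3$. For small $\sigma>0$ put
$$\Delta=\sigma^{1/H},\qquad D=\sigma^{1-\eta},\qquad \tau=\Delta D^r/\sigma .$$
These scales satisfy
$$\sigma^2\le\Delta\le\sigma^{1+\kappa},\qquad D^{1/2}\le\sigma^\kappa,\qquad \tau D=\Delta\sigma^{r-\kappa/2}. \tag{9}$$

Fix $s\in[T/2,T-\Delta]$. For $t\in[s,s+\Delta]$, split $X(t)$ into its prediction and its innovation under $\mu$:
$$X(t)=p(t)+Z(t),\qquad p(t)=\int_0^sK(t,v)\,dW(v),\qquad Z(t)=\int_s^tK(t,v)\,dW(v).$$
Under $\mu$, let
$$v_t=\mathrm{Var}\,Z(t),\qquad \sigma_s^2=v_{s+\Delta},\qquad \theta_t=\mathrm{Cov}\big(Z(t),Z(s+\Delta)\big)/\sigma_s.$$
By (iii) and (3),
$$\sigma_s\asymp\sigma,\qquad \theta_t^2\le v_t\le C\sigma^2,\qquad \theta_{s+\Delta}=\sigma_s,\qquad |\theta_t-\theta_{t'}|\le C|t-t'|^H. \tag{10}$$
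The increments of $p$ and $Z$ are orthogonal projections of those of $X$. By (iii) and the standard tail bound for Gaussian suprema,
$$\mu\big(\sup|p-X(s)|>D\big)+\mu\big(\sup|Z|>D\big)\le C\exp(-c\sigma^{-2\eta}). \tag{11}$$

Let $I'$ be the closed $1$-neighbourhood of $I$. For $\Lambda\ge1$ define the $\mathcal F_s$-measurable event
$$\Omega_s=\big\{|X(\cdot\wedge s)|_\gamma\le\Lambda,\ \ \|\ell_\cdot(s)\|_{\mathbb H^1(I')}\le\Lambda,\ \ \sup|p-X(s)|\le D\big\}.$$
Let $\mathrm{He}_k$ be the monic Hermite polynomials for the standard normal law, and let $\mathsf n_v$ be the centered normal density of variance $v$. Put
$$\Phi_s=\frac{\mathrm{He}_{m+1}(Z(s+\Delta)/\sigma_s)}{m+1},\qquad A_s(u)=\frac1{\sigma_s}\int_s^{s+\Delta}\theta_t^m\,(\Theta_D*\mathsf n_{v_t})^{(m)}(u+p(t))\,dt .$$

**Lemma 5**
Assume $\mathbf H_1$ and $\mathbf H_2$, and let $\sigma$ be small enough in terms of $\Lambda$. On $\Omega_s$, for $u\in I$, we have $E_u[\Phi_s^2\mid\mathcal F_s]\le C_\Lambda$ and
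$$|A_s(u)|\le C_\Lambda\big(\tau\,\mathbb 1_{\{|X(s)+u|\le4D\}}+\sigma^{r+3}\big),$$
$$\big|E_u[\Phi_s\mid\mathcal F_s]-A_s(u)\big|\le C_\Lambda\big(\sigma^\kappa\tau\,\mathbb 1_{\{|X(s)+u|\le4D\}}+\sigma^{r+3}\big).$$

**Proof.**
We work under $P_u$ conditionally on $\mathcal F_s$, on the event $\Omega_s$, and write $E$ for this conditional expectation. Constants may depend on $\Lambda$. For random quantities, $\mathcal O(\cdot)$ is meant in every conditional $\mathbb L^q$ with $q<\infty$.

*Step 1: the conditional dynamics.* Put $Y=X+u$ and $Z^u(t)=\int_s^tK(t,v)\,dW^u(v)$. The process $Z^u$ is independent of $\mathcal F_s$ and has the law of $Z$ under $\mu$. By (2),
$$Y(t)=u+p(t)-q(t)+Z^u(t)+\int_s^tS(Y)\,dv, \tag{12}$$
where $q(t)=\int_0^sK(t,v)Q_u(v)\,dv-\int_0^sS(Y)\,dv$ is $\mathcal F_s$-measurable.

Apply (2) and causality to $g=S(X(\cdot\wedge s)+u)$. This gives $q(t)=\int_s^tg-\int_s^tK(t,v)\mathcal Qg(v)\,dv$. Hence $|q(t)|\le C\sigma^{1+\kappa}$ by (3), (9) and (10). Furthermore,
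$$\frac{Z(s+\Delta)}{\sigma_s}=\zeta+\rho,\qquad \zeta=\frac{Z^u(s+\Delta)}{\sigma_s},\qquad \rho=\frac1{\sigma_s}\Big(\int_s^{s+\Delta}S(Y)\,dt-q(s+\Delta)\Big),$$
and $\zeta$ is standard normal.

Define $\tilde Y$ and $\tilde\rho$ by the same equations with $S_D$ in place of $S$, keeping $p$, $q$ and $Z^u$ unchanged. Let $Y^0=u+p+Z^u$. By Gronwall's lemma,
$$|\rho|+|\tilde\rho|+\sigma^{-1}\sup|Y-Y^0|\le C\sigma^\kappa(1+\sup|Z^u|). \tag{13}$$

*Step 2: the smooth part is negligible.* Write $Z^u(t)=\theta_t\zeta+Z'(t)$, with $Z'$ independent of $\zeta$, and differentiate in $\zeta$ with $Z'$ fixed. Since $\|S_D^{(j)}\|_\infty\le C_jD^{1-j}$, the chain rule, Gronwall's lemma and induction give
$$|\partial_\zeta^j\tilde Y|+|\partial_\zeta^jS_D(\tilde Y)|\le C_j\sigma^jD^{1-j},\qquad j\ge1.$$
Thus $\partial_\zeta^j\tilde\rho=\mathcal O(\sigma^{\kappa+\eta j})$ for all $j\ge0$. The addition formula for Hermite polynomials and Gaussian integration by parts now give
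$$E\,\mathrm{He}_{m+1}(\zeta+\tilde\rho)=\sum_{k=1}^{m+1}\binom{m+1}kE\big[\partial_\zeta^{\,m+1-k}(\tilde\rho^{\,k})\big]=\mathcal O(\sigma^{\eta m})=\mathcal O(\sigma^{r+3}). \tag{14}$$

*Step 3: the singular part.* We have $\|\Theta_D\|_\infty\le CD^r$ and $\|\Theta_D'\|_\infty\le CD^{r-1}$. Gronwall's lemma gives $\sup|Y-\tilde Y|\le C\Delta D^r$. With (13), it follows that
$$\rho-\tilde\rho=\rho^0+\mathcal O(\sigma^\kappa\tau),\qquad \rho^0=\frac1{\sigma_s}\int_s^{s+\Delta}\Theta_D(Y^0(t))\,dt,\qquad |\rho^0|\le C\tau.$$
Since $\mathrm{He}_{m+1}'=(m+1)\mathrm{He}_m$, the mean value theorem, (13) and (14) yield
$$E\,\Phi_s=E[\mathrm{He}_m(\zeta)\rho^0]+\mathcal O(\sigma^\kappa\tau+\sigma^{r+3}).$$
Gaussian integration by parts shows that $E[\mathrm{He}_m(\zeta)\rho^0]=A_s(u)$. This proves the two displayed bounds when $|X(s)+u|\le4D$.

Suppose that $|X(s)+u|>4D$. On $\{\sup|Z^u|\le D\}$, both $Y$ and $Y^0$ stay outside $[-D,D]$, so $\rho=\tilde\rho$ and $\rho^0=0$. The complementary event contributes $\mathcal O(\sigma^{r+3})$, by (11) and the Cauchy–Schwarz inequality. Both bounds then follow from (14).

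Finally, the bound on $E\,\Phi_s^2$ follows from (13). $\square$

**Proof of Theorem 1.**
Let $s$ run over the points $T/2+j\Delta$ lying in $[T/2,T-\Delta]$, and set
$$U_s=\frac1{\Delta\sigma^r}\int_IA_s(u)w(u)\,du.$$
Constants in this proof depend on $\Lambda$ only when written $C_\Lambda$.

*Step 1: an upper bound by $\|w\|_{\mathcal A}$.* Let
$$\bar L(t)=\int_IL_u(t)\,du,\qquad \mathcal M_t=\bar L(t)^{-1}\int_IL_u(t)w(u)\,du.$$
Then $\mathcal M$ is a $\bar P$-martingale with $\bar E\mathcal M_T^2=\|w\|_{\mathcal A}^2$. Bayes' formula gives
$$\bar L(s)\,\bar E[\mathcal M_{s+\Delta}\Phi_s\mid\mathcal F_s]=\int_IL_u(s)\,E_u[\Phi_s\mid\mathcal F_s]\,w(u)\,du. \tag{15}$$

On $\Omega_s$, the function $u\mapsto L_u(s)$ is bounded above, bounded away from zero and $\frac12$-Hölder on $I'$, with constants depending on $\Lambda$. By Lemma 5 and (9), on this event $\bar E[\Phi_s^2\mid\mathcal F_s]\le C_\Lambda$ and $|\bar E[\Phi_s\mid\mathcal F_s]|\le C_\Lambda\Delta$. Consequently
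$$\big(\bar E[\mathcal M_{s+\Delta}\Phi_s\mid\mathcal F_s]\big)^2\le C_\Lambda\Big(\bar E\big[(\mathcal M_{s+\Delta}-\mathcal M_s)^2\mid\mathcal F_s\big]+\Delta^2\mathcal M_s^2\Big). \tag{16}$$

Let $\Omega_s'=\Omega_s\cap\{-X(s)\in I'\}$. On this event we replace, in (15), $E_u[\Phi_s\mid\mathcal F_s]$ by $A_s(u)$ and $L_u(s)$ by $L_{-X(s)}(s)$. Lemma 5 and (9) give
$$|U_s|\le\frac{C_\Lambda}{\Delta\sigma^r}\big|\bar E[\mathcal M_{s+\Delta}\Phi_s\mid\mathcal F_s]\big|+C_\Lambda\sigma^{\kappa/2}\big(\bar w(X(s))+\|w\|\big).$$
Here $\bar w(x)=D^{-1}\int_{|u+x|\le4D}|w(u)|\,du$, which satisfies $\|\bar w\|\le8\|w\|$.

Under $\mu$, the variable $X(s)$ has a uniformly bounded density. Also $\mu\le C_\Lambda\bar P$ on $\mathcal F_s$-measurable subsets of $\Omega_s$. We square the last display and sum over $s$, using (16), the orthogonality of martingale increments, and $\Delta\sigma^{2r}=\sigma^{2\beta}$. The result is
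$$\sum_s\Delta\,E_\mu\big[\mathbb 1_{\Omega_s'}U_s^2\big]\le C_\Lambda\big(\sigma^{-2\beta}\|w\|_{\mathcal A}^2+\sigma^\kappa\|w\|^2\big). \tag{17}$$

*Step 2: $U_s$ as a band-pass filter.* With $\check w(u)=w(-u)$,
$$U_s=\frac1\Delta\int_s^{s+\Delta}g_t(p(t))\,dt,\qquad g_t=\sigma^{-r}\sigma_s^{-1}\theta_t^m\ \mathsf n_{v_t}*\Theta_D^{(m)}*\check w.$$
The distribution $\Theta^{(m)}$ is real and homogeneous of degree $r-m$, and it is nonzero by $\mathbf H_4$. Convolution with it therefore has the symbol $\vartheta(\xi)|\xi|^{m-r-1}$, where $\vartheta$ takes nonzero, conjugate constant values on the two half-lines.

The function $(\Theta-\Theta_D)^{(m)}$ has $\mathbb L^1$-norm at most $CD^{r+1-m}$, and $(\sigma/D)^{m-r-1}\le\sigma^\kappa$. Hence
$$\mathsf Fg_t(\xi)=\frac\sigma{\sigma_s}\Big(\frac{\theta_t}\sigma\Big)^me^{-v_t\xi^2/2}\Big(\vartheta(\xi)|\sigma\xi|^{m-r-1}+\mathcal O(\sigma^\kappa)\Big)\mathsf F\check w(\xi). \tag{18}$$
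Put $e_\sigma=\big\|\min(|\sigma\xi|,|\sigma\xi|^{-1})\,\mathsf Fw\big\|$. By (10) and (18),
$$\|g_t\|\le C(e_\sigma+\sigma^\kappa\|w\|),\qquad \|g_t'\|\le C\sigma^{-1}\|w\|.$$
Under $\mu$, the variable $p(t)$ is Gaussian with variance bounded below. Thus
$$E_\mu U_s^2\le C(e_\sigma+\sigma^\kappa\|w\|)^2. \tag{19}$$

*Step 3: a lower bound on one frequency band.* Let $w_\sigma$ be the part of $\check w$ with frequencies $1\le|\sigma\xi|<2$. Let $\varphi$ be the real function with $\mathsf F\varphi=\vartheta\,\mathsf Fw_\sigma$, and put $\varphi_s=\varphi\,\mathbb 1_{-I'}/\mathsf n_{\mathrm{Var}B(s)}$. Then $|\varphi_s|\le C|\varphi|\mathbb 1_{-I'}$.

Under $\mu$, given $X(s)=x$, the variable $p(t)$ is normal with mean $(1+c_t)x$ and variance $v_t'\le C\sigma^2$. By the formula for $R_{a,b}$,
$$c_t=\frac{R_{a,b}(s,t)-R_{a,b}(s,s)}{R_{a,b}(s,s)}=\mathcal O(\Delta).$$
Let $G_t=\mathsf n_{v_t'}*g_t$, with $G_t=g_t$ if $v_t'=0$. Then
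$$E_\mu\big[\varphi_s(X(s))g_t(p(t))\big]=\int_{-I'}\varphi(x)\,G_t((1+c_t)x)\,dx=\langle\varphi,G_t\rangle+\mathcal O(\sigma^\kappa\|w\|^2).$$
For the last equality, removing $c_t$ costs at most $C\Delta\|\varphi\|\|g_t'\|$. Extending the integral to $\mathbb R$ costs at most $Ce^{-c/\sigma^2}\|w\|^2$, because $\Theta_D*\check w$ is supported within distance $D$ of $-I$ and $v_t+v_t'\le C\sigma^2$.

Since $m$ is even, Plancherel's identity and (18) give
$$\langle\varphi,G_t\rangle\ge c(\theta_t/\sigma)^m\|w_\sigma\|^2-C\sigma^\kappa\|w\|^2.$$
By (10), $\theta_t\ge c\sigma$ on a fixed proportion of $[s,s+\Delta]$. Therefore
$$\sum_s\Delta\,E_\mu\big[\varphi_s(X(s))U_s\big]\ge c\|w_\sigma\|^2-C\sigma^\kappa\|w\|^2. \tag{20}$$

*Step 4: the exceptional event.* Let $\mathcal B=\bigcup_s\Omega_s^c$ and $\Xi=\sum_s\Delta\,\varphi(X(s))^2$. By (3), for $s\ne s'$ the density of $(X(s),X(s'))$ under $\mu$ is at most $C|s-s'|^{-H}$. Also $\|\varphi\|_\infty^2\le C\sigma^{-1}\|\varphi\|^2$. Hence
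$$E_\mu\Xi^2\le C\|\varphi\|^4\Big(\sum_{s\ne s'}\frac{\Delta^2}{|s-s'|^H}+\frac\Delta\sigma\Big)\le C\|w_\sigma\|^4.$$

Split the left side of (20) according to $\mathcal B^c$ and $\mathcal B$, and apply the Cauchy–Schwarz inequality. Using (17) on $\mathcal B^c$ and (19) on $\mathcal B$, we bound it by
$$C_\Lambda\|w_\sigma\|\big(\sigma^{-\beta}\|w\|_{\mathcal A}+\sigma^{\kappa/2}\|w\|\big)+C\mu(\mathcal B)^{1/4}\|w_\sigma\|\big(e_\sigma+\sigma^\kappa\|w\|\big).$$
It follows that
$$\|w_\sigma\|^2\le C\mu(\mathcal B)^{1/2}e_\sigma^2+C_\Lambda\big(\sigma^{-2\beta}\|w\|_{\mathcal A}^2+\sigma^\kappa\|w\|^2\big). \tag{21}$$

By (i), Lemma 2 and (11), we can make $\mu(\mathcal B)$ as small as we wish, for all $\sigma\le\sigma_*$, by choosing first $\Lambda$ large and then $\sigma_*$ small. Along the scales $\sigma=2^{-k}\sigma_*$, $k\ge0$, we have $\sum e_\sigma^2\le C\|w\|^2$ and $\sum\sigma^\kappa\le C\sigma_*^\kappa$. Summing (21) over those scales with $\sigma\ge h$ therefore gives, for suitable fixed $\Lambda$ and $\sigma_*$,
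$$\int_{1/\sigma_*\le|\xi|\le1/h}|\mathsf Fw|^2\le\tfrac14\|w\|^2+Ch^{-2\beta}\|w\|_{\mathcal A}^2. \tag{22}$$

*Step 5: the low frequencies.* We claim that
$$\int_{|\xi|\le1/\sigma_*}|\mathsf Fw|^2\le\tfrac14\|w\|^2+C\|w\|_{\mathcal A}^2. \tag{23}$$
Otherwise there are unit vectors $w_k\in\mathbb L^2(I)$ with $\|w_k\|_{\mathcal A}\to0$ for which the left side exceeds $1/4$. By Lemma 4, $w_k\to0$ weakly. But $w\mapsto\mathbb 1_{\{|\xi|\le1/\sigma_*\}}\mathsf Fw$ is compact on $\mathbb L^2(I)$, so the left side tends to zero. This contradiction proves (23).

Adding (22) and (23) and using Plancherel's identity gives (5). $\square$

**Proof of Corollary 1.**
Take $m$ as in Lemma 3. The projection $\Pi_N$ has rank $mN$, so
$$mN\lambda_{2mN}\le\sum_{k>mN}\lambda_k\le\bar E\|\pi-\Pi_N\pi\|^2\le CN^{1-2\beta}.$$
This is the upper bound.

For the lower bound, consider the span of $k$ disjoint translates in $I$ of a fixed smooth bump rescaled to width $|I|/k$. On this space $\|w'\|\le Ck\|w\|$. Take $h=c/k$ in (5). The Fourier integral is at most $h^2\|w'\|^2$, and it can be absorbed in the left side when $c$ is small. Hence $\|w\|_{\mathcal A}^2\ge ck^{-2\beta}\|w\|^2$ on a $k$-dimensional space, and the min–max principle gives the lower bound. $\square$

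**Proof of Theorem 2.**
Put $\mathcal J=h^{-2\beta}\mathcal A+\mathcal P_h$. By Theorem 1, $\mathcal J\ge c(\mathrm{Id}+h^{-2\beta}\mathcal A)$.

The law of one subject is $\langle\pi,f\rangle\bar P$, which is at most $\|f\|_\infty\bar P$. In particular $\mathbb E\pi^i=\mathcal Af$, so the bias is $-\mathcal J^{-1}\mathcal P_hf$. As $0\le\mathcal P_h\le\mathrm{Id}$, its squared norm is at most $C\langle\mathcal P_hf,f\rangle$.

Next, $\mathcal J^{-2}\le C\mathcal J^{-1}\le C(\mathrm{Id}+h^{-2\beta}\mathcal A)^{-1}$. The integrated variance is therefore at most
$$\frac{\|f\|_\infty}{nh^{4\beta}}\,\bar E\|\mathcal J^{-1}\pi\|^2\le\frac{C\|f\|_\infty}{nh^{4\beta}}\sum_k\frac{\lambda_k}{1+h^{-2\beta}\lambda_k}.$$
By Corollary 1, the sum is at most $C\sum_k\min(h^{2\beta},k^{-2\beta})\le Ch^{2\beta-1}$. This proves (7). $\square$

**Proof of Theorem 3.**
Square the Nikol'ski condition, apply Plancherel's identity, and average over $t\in[0,2h]$. This gives $\int_{|\xi|>1/h}|\mathsf Ff|^2\le CR^2h^{2\delta}$. The upper bound in (a) then follows from (7).

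The lower bound uses only $\mathbf H_1$ and $\mathbf H_2$. Fix a smooth density $f_0$ supported in $I$ and bounded away from zero on a compact subinterval $J$. Take $R$ large enough that $f_0\in\mathcal C(\delta,R/2)$. We apply Lemma 3 on $J$, and write $\pi_J$, $\bar P_J$ and $\bar E_J$ for the corresponding objects.

Choose a smooth bump orthogonal to the polynomials of degree less than $m$. Let $\phi_1,\dots,\phi_N$ be its $\mathbb L^2$-normalized rescaled copies on the $N$ cells of $J$. By Bessel's inequality and (4),
$$\sum_{k=1}^N\bar E_J\langle\pi_J,\phi_k\rangle^2\le CN^{1-2\beta}.$$
Hence $\bar E_J\langle\pi_J,\phi_k\rangle^2\le CN^{-2\beta}$ for all $k$ in a set $\mathcal I$ of at least $N/2$ indices. For $\omega\in\{0,1\}^{\mathcal I}$ let
$$f_\omega=f_0+c_1N^{-\delta-1/2}\sum_{k\in\mathcal I}\omega_k\phi_k.$$
The perturbation has integral zero and supremum norm at most $Cc_1N^{-\delta}$. For $j=l$ and $j=l+1$, its $j$th derivative has $\mathbb L^2$-norm at most $Cc_1N^{j-\delta}$. For a small fixed $c_1$, it follows that $f_\omega\in\mathcal C(\delta,R)$ and $f_\omega\ge c$ on $J$.

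The law of one subject under $f_\omega$ is thus at least $c\bar P_J$. If $\omega$ and $\omega'$ differ only in coordinate $k$, the $\chi^2$-divergence between the two laws is at most
$$CN^{-2\delta-1}\,\bar E_J\langle\pi_J,\phi_k\rangle^2\le CN^{-2\delta-2\beta-1}.$$
For $N=\lceil n^{1/(2\delta+2\beta+1)}\rceil$, the divergences between the $n$-fold products are uniformly bounded. By Assouad's lemma [18, Theorem 2.12], every estimator of $\omega$ then has maximal expected Hamming loss at least $cN$. Each wrong coordinate costs at least $cN^{-2\delta-1}$ in squared $\mathbb L^2$-loss. Thus $\mathcal R_n\ge cN^{-2\delta}$, which completes (a).

In case (b), $\mathbf H_2$ holds with $\Theta=0$ and any $r\ge1$. The lower bound just proved therefore holds for arbitrarily large $\beta$, and (b) follows. $\square$
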